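# How often does a wide tanh network forget a converged frequency?

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The frequency principle is often taken to mean that a network fits one frequency after another, and that with small weights a converged frequency stays converged. Xu (2018) supported the second claim by comparing gradients, and attributed exceptions to targets dominated by high frequencies. **Contribution:** We determine how far the claim holds along the training trajectory. Our setting is an infinitely wide one-hidden-layer tanh network with antisymmetric Gaussian initialization, trained by gradient flow on the population squared loss over an interval. i) Fix any initialization scales and a Gaussian target with a power-law spectrum. As $k\to\infty$, the normalized error at frequency $k$ converges, after a change of time, to a reversed planar Brownian motion. A positive fraction of the frequencies therefore converge and are lost again. ii) Let the input weights tend to zero, and let the target have amplitude at most $1/|n|$ at frequency $n$, with equality at $k$. The largest number of times that the relative error at $k$ can return from near zero to above $h$ is of order $k^{1/3}/h^2$, for $1\le h\le ck^{1/6}$. This order is attained even when $k$ is the lowest and strongest frequency of the target.

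## 1 Introduction

**Background.** Neural networks tend to fit low frequencies before high ones (Xu, Zhang and Xiao, 2018; Rahaman et al., 2018). This frequency principle is usually tested by plotting the relative error $\Delta_F(k)$ of each Fourier coefficient against training time.

Xu (2018) explained the principle through the exponential decay of the Fourier transform of tanh, ignoring the finite input window. Theorem 1 of that paper gives low frequencies the larger gradients when the weights are small. Its Theorem 2 is used to argue that a low frequency remains converged while higher ones are fitted. Its Theorem 3 allows a disturbance by a higher frequency of large amplitude, and the threshold in the proof is exponential in the frequency gap divided by the weight. An experiment in its appendix shows $\Delta_F(k)$ oscillating for a target with an increasing spectrum.

Later theory has mostly concerned the order and speed of learning. Xu et al. (2019) sharpened the gradient comparison, and Luo et al. (2019) bounded the share of high frequencies in the decrease of the loss. In the kernel regime with uniform data on a sphere, harmonics are eigenfunctions, so each error is monotone (Basri et al., 2019; Cao et al., 2019). Luo et al. (2022) derived a Fourier multiplier model for widely spread biases. Basri et al. (2020) showed that a nonuniform input density makes the speed of learning depend on position. Zhai (2025) gave conditions under which the order fails for ReLU networks on a sphere, and Wang and Gu (2026) compared learning times of separate single-frequency targets. Zhang, Xiong and Wu (2021) observed non-monotone spectra in deep classifiers. We know of no earlier limit law for these oscillations or sharp bound on their number.

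**Contribution.** Xu's Theorems 2 and 3 are conditional statements about gradients at one instant. We show that they cannot be strengthened to say that a converged frequency stays converged. This fails even when the weights are small, the parameters hardly move, and the spectrum of the target decreases. In the setting of Section 2 we prove three results.

- A high frequency is fitted behind a front that moves outward from the origin (Theorem 1).
- For a Gaussian power-law target, the error at a high frequency follows a Brownian path, whose law is the same at every initialization scale (Theorem 2).
- For vanishing input weights and spectra bounded by $1/|n|$, we find the worst-case number of rebounds up to absolute constants (Theorem 3).

We use two known reductions and prove both in the form needed. One is the kernel limit of wide networks (Jacot et al., 2018; Chizat et al., 2019). The other is the appearance of orthogonal polynomials when a kernel becomes flat (Driscoll and Fornberg, 2002; Barthelmé and Usevich, 2021).

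Section 2 fixes the setting, Sections 3–5 state the theorems, and Section 6 discusses them. The proofs are in the Appendix.

## 2 Methods

On $[-1,1]$, write
$$\langle u,v\rangle=\tfrac12\int_{-1}^1u\bar v\,dx,\qquad e_k(x)=e^{i\pi kx},\qquad \hat u(k)=\langle u,e_k\rangle .$$
The network is
$$\Upsilon(x)=\sum_{j=1}^Na_j\tanh(w_jx+b_j).$$
For $j\le N/2$, the parameters $a_j,w_j,b_j$ are independent centered Gaussians with standard deviations $s_a,s_w,s_b>0$. The other $N/2$ neurons are copies with $a_j$ negated, so the initial output is zero. This is the antisymmetric initialization of Zhang et al. (2019).

Given a real target $f\in L^2$, all parameters follow the gradient flow of $\frac12\|f-\Upsilon\|^2$ with learning rate $1/N$. Define
$$\phi_1=\tanh(wx+b),\qquad \phi_2=s_a\tanh'(wx+b),\qquad \phi_3=s_ax\tanh'(wx+b),$$
and $Ku=\mathbb E_{w,b}\sum_{i=1}^3\langle u,\phi_i\rangle\phi_i$. Appendix A shows that
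$$\sup_{t\ge0}\|f-\Upsilon_t-e^{-tK}f\|\to0\quad\text{in probability as }N\to\infty. \tag{1}$$
All theorems concern this limit. For $k\ge1$, the error and the relative error are
$$D(k,t)=\langle e^{-tK}f,e_k\rangle,\qquad \Delta_F(k,t)=|D(k,t)|/|\hat f(k)|.$$

Fix $0<\varepsilon\le\frac12$ and $h\ge1$. Frequency $k$ *rebounds $M$ times* if there are times $t_1<t_1'<\dots<t_M<t_M'$ with
$$\Delta_F(k,t_i)<\varepsilon,\qquad \Delta_F(k,t_i')>h .$$
Since $\Delta_F(k,0)=1$, each rebound leaves the frequency worse fitted than before training. By (1), these rebounds also occur at large finite width, with probability tending to one.

## 3 Theoretical framework

A neuron with weight $w$ transmits frequency $k$ with power about $\exp(-\pi^2k/|w|)$. Neurons with this weight centered at $x$ have density about $\exp(-v(x)w^2/2)$, where
$$v(x)=s_w^{-2}+s_b^{-2}x^2 .$$
Balancing the two factors leads to
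$$\min_{w>0}\Big(\frac{\pi^2k}{w}+\frac{v(x)w^2}{2}\Big)=\Lambda(x)k^{2/3},\qquad \Lambda(x)=\tfrac32\pi^{4/3}v(x)^{1/3}. \tag{2}$$
For $X\in[0,1]$, put $T_k(X)=\exp(\Lambda(X)k^{2/3})$. Let $X_k(t)$ be the inverse function, extended by $0$ before $T_k(0)$ and by $1$ after $T_k(1)$.

**Theorem 1.** *For fixed $s_a,s_w,s_b>0$,*
$$\lim_{k\to\infty}\ \sup_{t\ge0}\big\|e^{-tK}e_k-\mathbf 1_{\{|x|>X_k(t)\}}e_k\big\|=0 .$$
*Consequently, uniformly in $t$ and $f$,*
$$D(k,t)=\frac12\int_{X_k(t)<|x|<1}f(x)e^{-i\pi kx}\,dx+o(1)\|f\|. \tag{3}$$

Thus the error is a Fourier coefficient of the part of the target that the front has not reached. Nearby frequencies are not orthogonal on that set, so they interfere.

For example, let $f=\cos\pi kx+A\cos\pi(k+m)x$, with $A$ and the integer $m\ge1$ fixed. Then (3) gives
$$\Delta_F(k,T_k(X))\to\Big|1-X-\frac{A\sin\pi mX}{\pi m}\Big| .$$
This curve is monotone exactly when $|A|\le1$. If $A>\pi m(h+1)$, it has at least $m$ rebounds. So for large $k$, an amplitude linear in the frequency gap suffices, whatever the weight scale.

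## 4 Typical targets

For two tones, dominance of the lower one gives a monotone curve. This is no longer true for a broad spectrum. Let
$$f=\sum_{n\ne0}|n|^{-\gamma}g_ne_n,\qquad\gamma>\tfrac12, \tag{4}$$
where $g_1,g_2,\dots$ are independent standard complex Gaussians and $g_{-n}=\bar g_n$. Let $B$ be a planar Brownian motion with $B(0)=0$ and $\mathbb E|B(1)|^2=1$.

**Theorem 2.** *Fix $s_a,s_w,s_b>0$ and let $f$ be given by (4).*

*(a) As $k\to\infty$, in distribution in $C[0,1]$ as functions of $X$,*
$$k^\gamma D(k,T_k(X))\Rightarrow B(1-X),\qquad \Delta_F(k,T_k(X))\Rightarrow\frac{|B(1-X)|}{|B(1)|}.$$
*Moreover, $\sup_{t\ge T_k(1)}\Delta_F(k,t)\to0$ in probability.*

*(b) For every $M$ there is $p=p(\varepsilon,h,M)>0$, independent of $s_a,s_w,s_b$ and $\gamma$, such that the fraction of frequencies $k\le k_{\max}$ that rebound $M$ times is at least $p-o(1)$ in probability as $k_{\max}\to\infty$. One can take $p(\varepsilon,h,1)\ge c_h/\log(1/\varepsilon)$ with $c_h>0$.*

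*(c) The fraction of $k\le k_{\max}$ for which $\Delta_F(k,t)>1$ at some time tends to one in probability.*

Parts (b) and (c) concern one training run on one draw of the target. Reducing the initialization scale changes the times $T_k$ but leaves the limiting curve unchanged. For a single rebound, a stricter tolerance $\varepsilon$ weakens the bound only logarithmically.

## 5 Small initialization

Theorem 2 fixes the weights and lets the frequency grow. Xu's theorems fix the frequency and let the input weights shrink. In that order of limits we can identify the worst case.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Fix $k\ge1$, $h\ge1$, $\varepsilon\in(0,\frac12]$ and $s_a,s_b>0$. For all sufficiently small $s_w$:*

*(a) If $\hat f(0)=0$ and $|\hat f(n)|\le1/|n|$ for all $n\neq0$, with equality at $n=k$, then frequency $k$ rebounds at most $Ck^{1/3}/h^2$ times.*

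*(b) For a choice of signs depending only on $k$ and $h$, the target*
$$f(x)=\sum_{n\ge k}\pm\frac2n\cos\pi nx$$
*makes frequency $k$ rebound at least $\lfloor ck^{1/3}/h^2\rfloor$ times.*

In (b), $k$ is the lowest and strongest frequency present. It can still be fitted and completely lost on the order of $k^{1/3}$ times. With other signs, it converges and then acquires an error of order $k^{1/6}$ times its own amplitude. By (a), neither exponent can be increased.

## 6 Discussions

**What remains of the ordering.** In Theorem 1, frequency $k$ is fitted between $T_k(0)$ and $T_k(1)$. This interval precedes that of $k'$ exactly when
$$k'/k>\sqrt{1+s_w^2/s_b^2}.$$
For equal weight and bias scales the ratio is $\sqrt2$. Well-separated high frequencies are therefore fitted in order. However, the first time that $\Delta_F(k)$ is small need not be the time at which $k$ converges.

**Weights and bias terms.** Xu (2018) argued that initialization acts mainly through the weights. The starting time $T_k(0)$ does depend only on $s_w$. The finishing time $T_k(1)$ depends symmetrically on $s_w$ and $s_b$.

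**Limitations.** i) We treat one hidden layer, one input dimension, the population loss and gradient flow in the kernel regime. Adam and feature learning are not covered. ii) The results are asymptotic and give no bound on the required width. The relevant times are long: $\exp(\Theta(k^{2/3}))$ in Theorem 2 and $s_w^{-\Theta(k)}$ in Theorem 3(b). iii) We do not know the worst-case number of rebounds when $s_w$ is fixed and $k\to\infty$.

# Appendix

Throughout, $\kappa=\pi k$ and $y_k(t)=e^{-tK}e_k$, so that $D(k,t)=\langle f,y_k(t)\rangle$. The constants $c,C>0$ may change from line to line.

## A The wide limit

Let $r_t=f-\Upsilon_t$. The loss decreases, so $\|r_t\|\le\|f\|$. Hence $|\dot a_j|\le\|f\|/N$ and $|\dot w_j|,|\dot b_j|\le|a_j|\|f\|/N$. On a fixed interval $[0,T]$, neuron $j$ therefore moves by $O((1+|a_j(0)|)/N)$.

The residual satisfies $\dot r_t=-K_t^Nr_t$, where $K^N_t$ has kernel
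$$\frac1N\sum_j\big[\tanh(w_jx+b_j)\tanh(w_jy+b_j)+a_j^2(1+xy)\tanh'(w_jx+b_j)\tanh'(w_jy+b_j)\big].$$
On $[0,T]$ this kernel changes by $O(N^{-2}\sum_j(1+|a_j(0)|^3))$, which tends to zero. By the law of large numbers, $K_0^N\to K$ in Hilbert–Schmidt norm. Duhamel's formula gives
$$\sup_{t\le T}\|r_t-e^{-tK}f\|\le T\|f\|\sup_{t\le T}\|K^N_t-K\|\to0 .$$
The functions $\tanh(wx+b)$ span a dense subspace (Cybenko, 1989), so $K$ is injective and $e^{-tK}f\to0$. Both $\|r_t\|$ and $\|e^{-tK}f\|$ are nonincreasing, so (1) follows by taking $T$ large. ∎

We will use three consequences of the spectral theorem:
$$\|u-e^{-tK}u\|^2\le t\langle Ku,u\rangle, \tag{5}$$
$$\|e^{-tK}u\|^2\le\mathbb E|\alpha|^2/t\quad\text{if }u=\mathbb E[\alpha(w,b)\phi_i], \tag{6}$$
$$\|e^{-tK}u-e^{-t'K}u\|^2\le\|e^{-tK}u\|^2-\|e^{-t'K}u\|^2\quad(t\le t'). \tag{7}$$
For (6), Cauchy–Schwarz gives $|\langle u,e^{-tK}z\rangle|^2\le\mathbb E|\alpha|^2\langle Ke^{-2tK}z,z\rangle$ for every $z$, and $\lambda e^{-2t\lambda}\le1/t$.

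## B Proof of Theorem 1

A *cutoff* is a compactly supported function $\chi$ with $|\chi^{(i)}|\le C^{i+1}(i!)^{5/4}$ for all $i$. Nonnegative cutoffs with arbitrarily small support exist (Hörmander, 1990, Theorem 1.3.5), and convolving one with the indicator of an interval gives another cutoff. Repeated integration by parts shows that the Fourier transform of a cutoff on $\mathbb R$ satisfies $|\tilde\chi(\eta)|\le C\exp(-c|\eta|^{4/5})$.

**Lemma 1.** *Let $0\le X<1$ and let $\chi$ be a cutoff supported in $\{X<|x|<1\}$. Then*
$$\langle K(\chi e_k),\chi e_k\rangle\le\exp\big(-(\Lambda(X)-o(1))k^{2/3}\big).$$

*Proof.* Let $\phi$ be real on $\mathbb R$. Suppose that it is holomorphic and bounded by $H$ within distance $r\le\kappa^{-1/4}$ of the support of $\chi$. Put $n=\lfloor r\kappa\rfloor$, so that $rn^{1/4}\le\kappa^{-1/16}$. For large $k$, Cauchy's estimates and Leibniz's rule give
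$$|(\chi\phi)^{(n)}|\le CH\,n!\,r^{-n}\sum_{i=0}^n(Crn^{1/4})^i\le CH\,n!\,r^{-n}.$$
Integrating by parts $n$ times and using Stirling's formula, we get
$$|\langle\chi e_k,\phi\rangle|\le CH\,n!\,(r\kappa)^{-n}\le CH\sqrt\kappa\,e^{-r\kappa}.$$

Fix $\delta\in(0,1)$ so small that $|x|\ge X+\delta$ on the support. For each $\phi_i$ we may take $r=\min\{\kappa^{-1/4},(1-\delta)\pi/(2|w|)\}$, with $H$ depending only on $\delta$ and $s_a$.

If $|b|\le X|w|$, we may even take $r=\kappa^{-1/4}$. For $|w|\le1$ this is the previous choice. For $|w|>1$ it is allowed because $|\operatorname{Re}(wz+b)|\ge\delta/2$ on the neighborhood. Therefore
$$\langle K(\chi e_k),\chi e_k\rangle\le C\kappa\Big(e^{-2\kappa^{3/4}}+\mathbb E\big[e^{-(1-\delta)\pi\kappa/|w|};\,|b|>X|w|\big]\Big).$$
By the Gaussian tail bound for $b$ and by (2), the expectation is at most
$$C\int_0^\infty e^{-(1-\delta)\pi\kappa/w-v(X)w^2/2}\,dw\le C_\delta\,e^{-(1-\delta)\Lambda(X)k^{2/3}}.$$
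Since $\delta$ can be arbitrarily small, the lemma follows. ∎

**Lemma 2.** *Let $\chi$ be a cutoff supported in $[-X,X]$, and fix $C_0$. For $W\ge1$ and $|\xi|\le C_0W^3$, there is $u=\mathbb E[\alpha\phi_1]$ with*
$$\mathbb E|\alpha|^2\le\exp\Big(\frac{\pi|\xi|}W+\frac{v(X)W^2}2+O(W)\Big),\qquad |u(x)-\chi(x)e^{i\xi x}|\le C/W .$$
*Where $\chi$ is locally constant, the error is at most $C_qW^{-q}$ for every $q$.*

*Proof.* The Fourier transform of $\tanh'$ is $\mu(\eta)=\pi\eta/\sinh(\pi\eta/2)$. It is even, decreases in $|\eta|$, and satisfies $\mu(\eta)\ge2e^{-\pi|\eta|/2}$. Cauchy's estimates on discs of radius one give $|\mu^{(q)}|\le C_q\mu$ on $\mathbb R$.

Put $\zeta(z)=\chi(z)e^{i\xi z}$. For $w\in[W,W+1]$, integration by parts gives
$$u_w(x):=\frac1{\mu(\xi/w)}\int\zeta'(z)\tanh(w(x-z))\,dz=\frac{e^{i\xi x}}{2\pi}\int\tilde\chi(\eta)\rho(\eta)e^{i\eta x}\,d\eta,$$
where $\rho(\eta)=\mu((\xi+\eta)/w)/\mu(\xi/w)$.

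If $|\eta|\ge2|\xi|$, then $\rho(\eta)\le1$. Otherwise $|\eta|^{1/3}\le Cw$, so $\rho(\eta)\le e^{C|\eta|/w}\le e^{C|\eta|^{2/3}}$. Hence, for all $\eta$,
$$|\rho^{(q)}(\eta)|\le C_qW^{-q}e^{C|\eta|^{2/3}}.$$
Expand $\rho$ at $0$ to order $q-1$. The constant term contributes $\zeta(x)$, and the term $\eta^i$ contributes a multiple of $\chi^{(i)}(x)$. The remainder contributes $O(W^{-q})$, because $4/5>2/3$. This proves both error bounds for $u_w$, the first with $q=1$.

Let $u=\int_W^{W+1}u_w\,dw$ and substitute $b=-wz$. Then $\alpha$ is $\zeta'(-b/w)/(w\mu(\xi/w))$ divided by the Gaussian density of $(w,b)$. It is supported on $W\le w\le W+1$, $|b|\le Xw$, where that density is at least $c\exp(-v(X)(W+1)^2/2)$. Since $|\zeta'|\le CW^3$, the bound on $\mathbb E|\alpha|^2$ follows. ∎

*Proof of the theorem.* Fix $X\in[0,1]$ and let $t=T_k(X)$. Approximate the indicators of $\{|x|<X\}$ and $\{X<|x|<1\}$ in $L^2$ by cutoffs $\chi_{\rm in}$ and $\chi_{\rm out}$ supported in these open sets, taking zero for an empty set. Their supports stay away from $|x|=X$, and $\Lambda$ is strictly increasing on $[0,1]$.

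Lemma 1 and (5) give $\|(I-e^{-tK})(\chi_{\rm out}e_k)\|\to0$. Lemma 2, with $\xi=\kappa$ and $W$ the minimizer in (2), together with (6), gives $\|e^{-tK}(\chi_{\rm in}e_k)\|\to0$. Hence
$$\|y_k(T_k(X))-\mathbf 1_{\{|x|>X\}}e_k\|\to0,\qquad\|y_k(T_k(X))\|^2\to1-X .$$

For uniformity, cut $[0,\infty)$ at the times $T_k(i/n)$, $0\le i\le n$. On each piece, $\|y_k\|^2$ drops by at most $1/n+o(1)$. By (7), $y_k$ moves by at most $n^{-1/2}+o(1)$ there, and so does $\mathbf 1_{\{|x|>X_k(t)\}}e_k$. Now let $n\to\infty$. ∎

## C Proof of Theorem 2

Write
$$k^\gamma D(k,t)=\sum_{n\neq0}(k/|n|)^\gamma g_n\langle e_n,y_k(t)\rangle .$$

**Low frequencies.** Apply Lemma 2 with a cutoff equal to $1$ on $[-2,2]$, with $W=(\delta k)^{1/3}$, and with $\xi=\pi n$ for $|n|\le\delta k$. This gives $\mathbb E|\alpha|^2\le\exp(C(\delta k)^{2/3})$, where $C$ does not depend on $\delta$. Fix $\delta\in(0,1)$ with $C\delta^{2/3}<\Lambda(0)$.

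By (6), $\|e^{-tK}e_n\|$ then decays faster than every power of $k$, uniformly for $|n|\le\delta k$ and $t\ge T_k(0)$. So the total contribution of these terms tends to zero in probability, uniformly in $t\ge T_k(0)$.

**Finite-dimensional distributions.** Add an independent real standard Gaussian $g_0$, and put $\mathcal W(u)=\sum_{n\in\mathbb Z}g_n\langle e_n,u\rangle$. Then
$$\mathbb E\,\mathcal W(u)\overline{\mathcal W(z)}=\langle z,u\rangle,\qquad\mathbb E\,\mathcal W(u)\mathcal W(z)=\langle\bar z,u\rangle. \tag{8}$$
The remaining terms sum to $Z_k(t)=\mathcal W(\mathcal M_ky_k(t))$, where $\mathcal M_k$ is the Fourier multiplier $(k/|n|)^\gamma\mathbf 1_{\{|n|>\delta k\}}$. Its norm is at most $\delta^{-\gamma}$.

For a fixed trigonometric polynomial $u$, we have $\|\mathcal M_k(ue_k)-ue_k\|\to0$. By density, the same holds for every fixed $u\in L^2$. Theorem 1 therefore gives
$$Z_k(T_k(X))-\mathcal W(\mathbf 1_{\{|x|>X\}}e_k)\to0\quad\text{in mean square}. \tag{9}$$
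For the second term of (9) at $X$ and $X'$, the first covariance in (8) equals $1-\max(X,X')$. The second tends to zero by the Riemann–Lebesgue lemma. These are the covariances of $B(1-X)$.

**Tightness.** The function $S_k(t)=\|y_k(t)\|^2$ decreases continuously from $1$ to $0$. By (7),
$$\mathbb E|Z_k(t)-Z_k(t')|^2\le\delta^{-2\gamma}|S_k(t)-S_k(t')| .$$
Regard the Gaussian process $Z_k$ as a function of $S_k\in[0,1]$, vanishing at $0$. By Kolmogorov's criterion it is $\frac14$-Hölder, with a constant that is bounded in probability uniformly in $k$.

Since $S_k(T_k(X))\to1-X$ uniformly, this gives tightness in $C[0,1]$. It also gives $\sup_{t\ge T_k(1)}|Z_k(t)|\to0$ in probability. Finally, (9) shows that $k^\gamma\hat f(k)=\mathcal W(e_k)=Z_k(T_k(0))+o(1)$. As $B(1)\neq0$ almost surely, (a) follows.

**Fractions of frequencies.** Let $k$, $k'$ and $|k-k'|$ all tend to infinity. By (8), (9) and the Riemann–Lebesgue lemma, the cross-covariances of the two processes vanish. The two curves therefore converge jointly to independent copies of the limit.

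Let $\Phi$ be bounded and continuous on $C[0,1]$. It follows that the average of $\Phi(\Delta_F(k,T_k(\cdot)))$ over $k\le k_{\max}$ has variance tending to zero. Its mean tends to the expectation of $\Phi$ under the limit law. Approximating indicators from below, we find that the fraction of curves in any open set is at least its limiting probability, up to $o(1)$ in probability.

The curves with $M$ rebounds form an open set. Its limiting probability $p$ is positive because Wiener measure has full support.

Given $B(1)=z$, the path $\tilde B(X)=B(1-X)$ is a Brownian bridge from $z$ to $0$. On $[0,\frac12]$, its law has density $2\exp(|z|^2-2|\tilde B(\frac12)|^2)$ with respect to Brownian motion started at $z$. That motion almost surely leaves the closed disc of radius $|z|$ immediately, which proves (c).

Now take $1\le|z|\le2$. Brownian motion from $z$ enters the disc of radius $\varepsilon$ before time $\frac14$ with probability at least $c/\log(1/\varepsilon)$ (Spitzer, 1958). By the strong Markov property, its modulus at time $\frac12$ then lies in $(2h,3h)$ with conditional probability at least $c_h$. This event gives a rebound, and on it the density above is bounded below in terms of $h$. This completes (b). ∎

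## D Proof of Theorem 3

### D.1 The limit of small weights

Let $p_d$ be the orthonormal Legendre polynomials, and let $P_d$ be the projection onto degree at most $d$. Put
$$D_d(u)=\langle u,(I-P_d)e_k\rangle,$$
and extend this to real $d\ge0$ by linear interpolation.

**Lemma 3.** *Fix $k,s_a,s_b$ and $\eta>0$. For all sufficiently small $s_w$, there is a continuous nondecreasing map $d(\cdot)$ of $[0,\infty)$ onto itself such that $|D(k,t)-D_{d(t)}(f)|\le\eta\|f\|$ for all $t$ and $f$.*

*Proof.* Write $s=s_w$ and fix $d\ge1$. By Taylor's theorem, each $\phi_i$ is within $O(|w|^d)$ of a polynomial of degree at most $d$. Thus $\langle Ku,u\rangle\le Cs^{2d}\|u\|^2$ whenever $P_du=0$.

Next, $\mathbb E\phi_2$ is within $O(s)$ of a positive constant. For $1\le i\le d$, Gaussian integration by parts with the Hermite polynomial $He_{i-1}$ gives
$$\mathbb E\big[He_{i-1}(w/s)\tanh^{(i)}(b)\,\phi_3\big]=s_as^{i-1}x^i\big(\mathbb E[\tanh^{(i)}(b)^2]+O(s)\big).$$
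So each monomial of degree at most $d$ is within $O(s)$ of a function as in (6) with $\mathbb E|\alpha|^2\le Cs^{2-2d}$. At time $\tau_d=s^{1-2d}$, (5) and (6) therefore give $e^{-\tau_dK}\to I-P_d$ in operator norm.

Let $d\ge2$ and $t\in[\tau_{d-1},\tau_d]$. The operator $E_t=e^{-tK}-e^{-\tau_dK}$ satisfies $0\le E_t\le p_d\otimes p_d+o(1)I$. Hence
$$E_t=\langle E_tp_d,p_d\rangle\,p_d\otimes p_d+o(1),$$
and the coefficient decreases continuously from $1-o(1)$ to $0$.

On $[0,\tau_1]$ the same argument applies with the span of $p_0$ and $p_1$. These two directions decouple because $K$ commutes with $x\mapsto-x$, and $p_0\perp e_k$.

Finally, for $t\ge\tau_d$ we have $\|y_k(t)\|\le\|(I-P_d)e_k\|+o(1)$. This is below $\eta/2$ for a large fixed $d$, and beyond that time any continuation of $d(\cdot)$ will do. ∎

Constants in the rest of the proof are absolute.

### D.2 Bessel functions and an exact formula

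Let $j_l$ be the spherical Bessel functions. We use the classical identities (DLMF §10.51, §10.60)
$$\langle e_n,p_l\rangle=i^l\sqrt{2l+1}\,j_l(\pi n),\qquad j_{l-1}(x)+j_{l+1}(x)=\frac{2l+1}xj_l(x).$$
For $x\ge1$, put $\omega_l(x)=|x-l|+x^{1/3}$. The uniform Airy approximation (DLMF §10.19(iii), §10.20) gives the standard bounds
$$|j_l(x)|\le Cx^{-3/4}\omega_l(x)^{-1/4}\qquad(l\ge0), \tag{10}$$
$$|j_l(x)|\le Cx^{-5/6}e^{-c(l-x)/l^{1/3}}\qquad(l\ge x), \tag{11}$$
$$j_l(x)\ge cx^{-5/6}\qquad(x\le l\le x+x^{1/3}). \tag{12}$$

For a sequence $z$, write $\partial z_l=z_{l+1}-z_l$ and $\partial^2z_l=z_{l+1}-2z_l+z_{l-1}$. For every integer $L\ge1$,
$$\partial z_l=\frac{z_{l+L}-z_l}L-\sum_{i=1}^{L-1}\Big(1-\frac iL\Big)\partial^2z_{l+i}. \tag{13}$$
The recurrence gives $|\partial^2j_l|\le C(\omega_l/x)|j_l|$. Take $L=\lceil\sqrt{x/\omega_l}\rceil$. Then $L\le2x^{1/3}$, so $\omega_{l+i}\asymp\omega_l$ for $0\le i\le L$, and (10) and (13) yield
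$$|\partial j_l(x)|\le Cx^{-5/4}\omega_l(x)^{1/4}. \tag{14}$$

For $n\ne0,k$, the recurrence also makes the following sum telescope, as in the Christoffel–Darboux formula:
$$D_d(e_n)=\sum_{l>d}(2l+1)j_l(\kappa)j_l(\pi n)=\frac{\kappa n}{n-k}\big[j_d(\kappa)j_{d+1}(\pi n)-j_{d+1}(\kappa)j_d(\pi n)\big].$$
Let $u=\sum_{n\ne0,k}a_ne_n$, and define
$$u^\sharp=\sum_n\frac{na_n}{n-k}e_n,\qquad Y_d=\sum_n\frac{na_n}{n-k}j_d(\pi n),\qquad U_d=\sum_na_nj_d(\pi n).$$
Then
$$D_d(u)=\kappa\big[j_d(\kappa)\,\partial Y_d-Y_d\,\partial j_d(\kappa)\big], \tag{15}$$
$$\sum_d(2d+1)|Y_d|^2=\|u^\sharp\|^2,\qquad\sum_d(2d+1)|U_d|^2=\|u\|^2, \tag{16}$$
$$\partial^2Y_d=\Big(\frac{2d+1}\kappa-2\Big)Y_d-\frac{2d+1}\kappa U_d. \tag{17}$$

### D.3 The upper bound

Let $V(u)^2$ be the supremum of $\sum_i|D_{d_{i+1}}(u)-D_{d_i}(u)|^2$ over increasing real sequences $(d_i)$. Then $V$ is a seminorm. It is at most the length of the polygon $d\mapsto D_d(u)$, so
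$$V(u)\le\sum_d|\langle u,p_d\rangle|\,|\langle p_d,e_k\rangle|\le\|u\|. \tag{18}$$
The targets in (a) satisfy $\|f\|\le2$ and $\Delta_F(k,t)=k|D(k,t)|$. By Lemma 3 with $\eta=1/(24k)$, each rebound gives an increment of $D_d(kf)$ of size at least $h/3$. It therefore suffices to prove $V(kf)\le Ck^{1/6}$. By (18), we may assume that $k$ is large.

Any path in $\mathbb C$ from $z_0$ to $z_1$ satisfies $\int|z|\,|dz|\ge|z_1-z_0|^2/4$, as one sees by projecting onto the direction of $z_1-z_0$. Hence
$$V(u)^2\le2\sum_{d\ge1}\big(|D_{d-1}(u)|+|D_d(u)|\big)\,|\langle u,p_d\rangle|\sqrt{2d+1}\,|j_d(\kappa)| .$$
For $u$ as in D.2, apply Cauchy–Schwarz and insert (10), (14), (15) and (16). With $\omega_d=\omega_d(\kappa)$, the result is
$$V(u)^2\le C\|u\|\Big(\frac{\|u^\sharp\|}k+\frac R{\sqrt k}\Big),\qquad R^2=\sum_d\frac{(2d+1)|\partial Y_d|^2}{\omega_d}. \tag{19}$$

Write $kf=\sum a_ne_n$, where $|a_n|\le k/|n|$. We split this sum into blocks $u$ of four kinds.

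*i) The block $|n-k|\le k^{1/3}$.* By (18), $V(u)\le Ck^{1/6}$.

*ii) The blocks $m<|n-k|\le\min(2m,k/2)$, for $m=k^{1/3},2k^{1/3},4k^{1/3},\dots$.* Here $\|u\|\le C\sqrt m$ and $\|u^\sharp\|\le Ck/\sqrt m$. By (16), the terms with $\omega_d>m$ contribute at most $Ck^2/m^2$ to $R^2$.

On the window $|d-\kappa|\le3m$ we have $d\asymp k$. So (16) and (17) give $\|Y\|_{\ell^2}\le C\sqrt{k/m}$ and $\|\partial^2Y\|_{\ell^2}\le C\sqrt{m/k}$ on that window. Applying (13) with $L=\lceil\sqrt{k/m}\rceil\le2m$ gives $\|\partial Y\|_{\ell^2}\le C$ on $|d-\kappa|\le m$. The terms with $\omega_d\le m$ thus contribute at most $Ck^{2/3}$ to $R^2$. By (19),
$$V(u)^2\le C\big(1+\sqrt{k/m}+k^{-1/6}\sqrt m\big).$$
Taking square roots and summing over the dyadic values of $m$ gives $O(k^{1/6})$.

*iii) The blocks $m\le|n|<\min(2m,k/2)$, for $m=1,2,4,\dots$.* Here $\|u\|\le Ck/\sqrt m$ and $\|u^\sharp\|\le C\sqrt m$. For $d\le3\kappa/4$ we have $\omega_d\ge\kappa/4$. For larger $d$, (11) gives $|Y_d|\le Cke^{-cd^{2/3}}$. So $R\le C\sqrt{m/k}$ and $V(u)\le C$. These blocks contribute $O(\log k)$ in total.

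*iv) All remaining $n$.* Here $\|u\|,\|u^\sharp\|\le C\sqrt k$. Since $\omega_d\ge k^{1/3}$, we get $R\le Ck^{1/3}$ and $V(u)^2\le Ck^{1/3}$.

Adding the four contributions proves (a). ∎

### D.4 The example

We first build a polynomial with the desired oscillations. We then correct its spectrum without destroying most of them.

Let $A=C_1h$ and $M=\lfloor\theta^2k^{1/3}/A^2\rfloor$. The absolute constants $C_1\ge4$ and $\theta\in(0,1)$ are chosen below, large and small respectively. We may assume $M\ge1$, which forces $k$ to be large.

**An oscillating polynomial.** Let $I=[\kappa,\kappa+\kappa^{1/3}]$. For even $l\in I$, put $Q_l=p_l/\hat p_l(k)$, which is well defined by (12). This is a real even polynomial with $\hat Q_l(n)=j_l(\pi n)/j_l(\kappa)$.

Choose even $l_1<\dots<l_M$, at least $6$ apart, with $l_i,l_i+4\in I$. With independent uniform signs $\sigma_i$, set
$$\psi_i=-Q_{l_i}+2Q_{l_i+2}-Q_{l_i+4},\qquad F=A\sum_{i=1}^M\sigma_i\psi_i .$$
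Then $\hat F(0)=\hat F(k)=0$, and
$$D_{l_i}(F)=A\sigma_i,\qquad D_{l_i+2}(F)=-A\sigma_i. \tag{20}$$

By (12) and (14), $j_{l+2}(\kappa)/j_l(\kappa)=1+O(k^{-1/3})$ for $l,l+2\in I$. Hence
$$|\hat Q_{l+2}(n)-\hat Q_l(n)|\le Ck^{5/6}\big(|j_{l+2}(\pi n)-j_l(\pi n)|+k^{-1/3}|j_l(\pi n)|\big).$$
For $n>k$ we have $\omega_l(\pi n)\asymp n-k+k^{1/3}$, so (10) and (14) give
$$|\hat\psi_i(n)|\le Ck^{-1/6}\,\frac kn\,\beta_n,\qquad\beta_n=\Big(\frac{n-k+k^{1/3}}n\Big)^{1/4}. \tag{21}$$
For $0<n<k$, use (11), and use (13) with $L=\lceil k^{1/3}\rceil$. Absorbing polynomial factors into the exponential gives
$$|\hat\psi_i(n)|\le Ck^{-1/3}e^{-c(k-n)/k^{1/3}}. \tag{22}$$

**Correcting the spectrum.** We modify $F$ in three steps, treating $n$ and $-n$ alike. The *cost* of a step is the sum of the squared changes of $D_d$ over the $2M$ indices in (20).

*Step 1: delete the frequencies $|n|<k$.* By (22), the deleted part has expected squared norm at most $CA^2Mk^{-1/3}\le C$. Since $|D_d(u)|\le\|u\|$, the expected cost is at most $CM$.

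*Step 2: for $n>k$, clip $\hat F(n)$ to $[-k/n,k/n]$.* The removed part $r$ satisfies $|\hat r(n)|^2\le(n/k)^6|\hat F(n)|^8$. Put $\theta_1=A\sqrt M\,k^{-1/6}\le\theta$. Khintchine's inequality and (21) give
$$\mathbb E|\hat r(n)|^2\le C\theta_1^8\beta_n^8(k/n)^2 .$$
Therefore
$$\mathbb E\|r^\sharp\|^2\le C\theta_1^8\sum_{n>k}\frac{k^2}{n^2}\Big(1+\frac{k^{1/3}}{n-k}\Big)^2\le C\theta_1^8k .$$
By (10), (15) and (16), $\sum_{d\in I}|D_d(r)|^2\le Ck^{-2/3}\|r^\sharp\|^2$. The expected cost is thus at most $C\theta_1^8k^{1/3}\le C\theta^6A^2M$.

*Step 3: for $n\ge k$, round each coefficient independently to $\pm k/n$, preserving its mean.* By Parseval's identity, the change of $D_d$ has variance at most
$$\sum_{n\ge k}|D_d(e_n)+D_d(e_{-n})|^2\le2 .$$
The expected cost is at most $4M$.

**Conclusion.** The resulting function is $kf$, with $f$ of the form in (b). The cost of the combined modification is at most three times the sum of the three costs, so its expectation is at most $CM+C\theta^6A^2M$. Choose $C_1$ and $\theta$ so that this is at most $A^2M/8$, and fix an outcome that meets the bound.

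At most $M/2$ of the values in (20) have changed by $A/2$ or more. So for at least $M/2$ indices $i$, the numbers $D_{l_i}(kf)$ and $D_{l_i+2}(kf)$ have opposite signs and modulus above $A/2\ge2h$. The polygon $D_d(kf)$ is real, and therefore vanishes between them.

Finally, apply Lemma 3 with $\eta=\varepsilon/(4k)$. Each such zero, together with the endpoint that follows it, gives a rebound. There are at least $M/2$ rebounds, which proves (b). ∎
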